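# Natural Balancing of Multi-Cell Converters: Where Phase-Shifted PWM Fails and a Sensorless Modulator for Any Number of Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the natural balancing of a $p$-cell converter is analyzed on the ideal switched model, with the capacitor ripple retained. The classical models predict that phase-shifted pulse-width modulation (PWM) balances the cells at high frequency whenever the capacitor voltages are observable from the load current. For equal capacitors and an RL load, the worst steady-state imbalance over the observable constant duty ratios is shown to obey a trichotomy. It vanishes with the switching period if $p\le3$, it tends to a positive limit if $p\ge5$ is prime, and it is *infinite* at every sufficiently high frequency if $p$ is composite. The responsible duty ratios are given in closed form. A modulator is then constructed for every $p$ and all capacitances. It uses no measurement, preserves the output levels and adds no commutation. At high frequency, its ultimate imbalance is at most of the order of the switching period. This remains true if the duty ratio changes between modulation frames, staying away from 0 and 1, and if a load perturbation and its first two derivatives have *unknown* bounds. No periodic modulation has this property once the bound on the second derivative is dropped.

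## 1. INTRODUCTION

A multi-cell, or flying capacitor, converter shares a source voltage $E$ among $p$ commutation cells. Its switches can be rated near $E/p$ only while the capacitors remain balanced. Feedback can enforce the balance (Gateau et al., 2002), but it needs the capacitor voltages. To avoid the sensors, observers driven by the load current were developed by Bejarano et al. (2010) and Defoort et al. (2011). Liu et al. (2013) designed an adaptive sliding mode observer for three cells, using the $Z(T_N)$-observability of Kang et al. (2009). Behind these works lies a more basic question: when can the cells be kept balanced without voltage sensors?

The standard answer is *natural balancing* under phase-shifted PWM (PS-PWM). The harmonic models of Meynard et al. (1997), Wilkinson et al. (2006) and McGrath and Holmes (2008) predict that a dissipative load balances the cells at a sufficiently high frequency. At a constant duty ratio $d$, the only exceptions in these models are the values $d=k/p$ with $\gcd(k,p)>1$. These are also the unobservable duty ratios (see Xia et al., 2019), and there are none when $p$ is prime. However, these models hold the capacitor voltages constant over a switching period.

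Reznikov and Ruderman (2010) studied the transients of five cells by small-parameter expansions. Kadyrov et al. (2018) proved balancing on the exact model for two cells at $d=1/2$ and raised the problem of treating more cells. Imbalances in practical converters have been traced to timing mismatches and source impedance (Celikovic et al., 2019; Ye et al., 2022). Zhou et al. (2024) used a skew-symmetric balancing matrix, and its singular duty ratios, to study converters with coupled inductors. Carrier swapping was proposed as a remedy by Thielemans et al. (2012) and generalized by Kampitsis et al. (2022). No novelty is claimed here for these tools, or for the idea that ripple can shift a steady state. What appears to be missing is a determination, for arbitrary $p$, of when the ideal converter actually balances.

In this paper, it is shown that observability does not imply balancing. For equal capacitors and an RL load, let $\Delta_{\max}(T)$ be the supremum of the steady-state imbalance over all *observable* constant duty ratios, where $T$ is the carrier period. Table 1 gives its behavior.

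**Table 1.** Worst imbalance under PS-PWM (Theorem 4).

| Number of cells | Behavior of $\Delta_{\max}(T)$ |
|---|---|
| $p=2,3$ | $O(T)$ |
| $p\ge5$ prime | finite positive limit as $T\to0$ |
| $p$ composite | $+\infty$ for every sufficiently small $T$ |

Unequal capacitors are also treated. For prime $p$, all capacitor sizings that restore balancing are found, one of them being $c_j\propto1/\sin^2(\pi j/p)$. Then it is proven that a suitable schedule of carrier permutations restores high-frequency balancing for every $p$, all capacitances and all constant duty ratios. Varying duty ratios and perturbations are covered under the restrictions of Theorem 5.

Section 2 introduces the model, and Section 3 derives a general balancing criterion. Section 4 applies it to PS-PWM. Section 5 presents the modulator, and Section 6 works out the five-cell case.

## 2. MODELING OF THE CONVERTER AND THE MODULATOR

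The instantaneous model, as in Liu et al. (2013), is

$$
L\dot I=-RI+ES_p-\sum_{j=1}^{p-1}V_j(S_{j+1}-S_j)-f,\qquad c_j\dot V_j=(S_{j+1}-S_j)I. \tag{1}
$$

Here $p\ge2$, the constants $L,R,E,c_j$ are positive, and the inputs $S_j\in\{0,1\}$ are piecewise constant. The voltage $f$ is in series with the load. It is zero for an RL load and constant for a battery or a stiff output voltage. It is assumed constant until Section 5.

With $V_0=0$ and $V_p=E$, the errors of the cell voltages are

$$z_j=V_j-V_{j-1}-E/p,\qquad z\in H=\Big\{\xi\in\mathbb R^p:\sum_j\xi_j=0\Big\}.$$

Cell indices are read modulo $p$, and $|\cdot|$ is the Euclidean norm. Put

$$h=\frac Tp,\quad \tau=\frac th,\quad y=RI,\quad \varepsilon=\frac{Rh}{L},\quad \gamma_j=\frac{L}{R^2c_j},\quad \gamma_0=\gamma_p=0,$$

and let $\gamma=\max_j\gamma_j$ and $\nu=\varepsilon^2\gamma=h^2/(L\min_jc_j)$. The symmetric matrix $G$ defined by $\xi^\top G\xi=\sum_j\gamma_j(\xi_{j+1}-\xi_j)^2$ is positive definite on $H$. All $p\times p$ matrices are regarded as operators on $H$. Define the output level $\ell=\frac1p\sum_jS_j$ and the vector $s=S-\ell\mathbf 1\in H$. With a prime denoting $d/d\tau$, system (1) becomes

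$$
y'=\varepsilon(-y+E\ell-f+s^\top z),\qquad z'=-\varepsilon\,Gs\,y. \tag{2}
$$

**Definition 1.** *PS-PWM with duty ratio* $d\in(0,1)$ is the signal with $S_j(\tau)=1$ exactly when $\tau-j\in[0,pd)$ modulo $p$.

**Definition 2.** A signal of integer period $P$ is *equitable with duty ratio* $d\in(0,1)$ if $\ell$ is 1-periodic with mean $d$ and $\sum_{n=0}^{P-1}s(\tau+n)=0$.

PS-PWM is equitable with $P=p$. Means over a period are written $\langle\cdot\rangle$ or with a bar. Throughout, $\rho=\min(d,1-d)$ and $\bar v=dE-f$. An equitable signal satisfies $\langle|s|\rangle\le p\rho$, and $\langle s\phi\rangle=0$ for every 1-periodic $\phi$.

## 3. HYBRID OBSERVABILITY AND STEADY-STATE ANALYSIS

For a periodic signal, let $\mathcal N=\{\xi\in H:s^\top\xi\equiv0\}$. By (2), two initial states produce the same current exactly when their difference lies in $\{0\}\times\mathcal N$. Hence the voltages are $Z(T_N)$-observable over one period exactly when $\mathcal N=\{0\}$. Such a signal is called *observable*. The following energy argument is standard.

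**Lemma 1.** *Let $\mathcal M$ be the period map of the homogeneous part of (2). Then $\ker(\mathrm{Id}-\mathcal M)=\{0\}\times\mathcal N$. If the signal is observable, the homogeneous system is exponentially stable, and (2) has a unique periodic solution.*

*Proof.* Along homogeneous solutions, $W=y^2+z^\top G^{-1}z$ satisfies $W'=-2\varepsilon y^2$. If $W$ does not decrease over a period, then $y\equiv0$, so $z$ is constant and belongs to $\mathcal N$. Conversely, such states are equilibria. If $\mathcal N=\{0\}$, then $\mathcal M$ is a strict contraction in the norm $\sqrt W$. ∎

This periodic solution is the *steady state*, and its *imbalance* is $\Delta(d,T)=\max_\tau|z(\tau)|$. Lemma 1 does not locate it. For that purpose, let $\Sigma$ be the zero-mean primitive of $s$, and define

$$
J=\langle s\Sigma^\top\rangle,\qquad D=\langle\Sigma\Sigma^\top\rangle,\qquad b=\tfrac12\langle s\,\Sigma^\top G\Sigma\rangle. \tag{3}
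$$

The matrix $J$ is skew-symmetric, $D$ is positive semidefinite with kernel $\mathcal N$, and $b$ is the contribution of the ripple.

**Lemma 2.** *There is a constant $C$, depending only on $p$ and $P$, with the following property. For an equitable signal and $\varepsilon,\nu\le1/C$, every $P$-periodic solution satisfies*

$$
(\widetilde J+\varepsilon D+\varepsilon\mathcal E)\bar z=\varepsilon(\bar y\,b+r), \tag{4}
$$

*where*

$$\|\widetilde J-J\|\le C\nu\rho^2,\quad \|\mathcal E\|\le C(\varepsilon+\nu)\rho^2,\quad |r|\le C\gamma\rho^3\big((\varepsilon+\nu)|\bar y|+\varepsilon E\big).$$

*The matrix $\widetilde J$ is skew-symmetric. It depends only on $\varepsilon^2G$ and, continuously in the $L^1$ norm, on $S$.*

*Proof.* For $a\in\{0,\varepsilon\}$, let $K_a\phi$ be the zero-mean periodic solution of $\psi'+a\psi=\phi-\langle\phi\rangle$. As operators from $L^1$ to $L^\infty$, the $K_a$ are uniformly bounded, and $\|K_\varepsilon-K_0\|\le C\varepsilon$. Let $\Omega\phi=s^\top GK_0(s\phi)$. Its norm from $L^\infty$ to $L^1$ is at most $C\gamma\rho^2$. Therefore

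$$\mathcal K_a=(\mathrm{Id}+\varepsilon^2K_a\Omega)^{-1}K_a$$

is given by a Neumann series, and $\|\mathcal K_a-K_a\|\le C\nu\rho^2$. Both $K_0$ and $\Omega$ are skew-adjoint in $L^2$, and hence so is each term of the series for $\mathcal K_0$. The function $\mathcal K_a\phi$ is the zero-mean periodic solution of $\psi'+a\psi+\varepsilon^2\Omega\psi=\phi+\text{const}$. This gives $\mathcal K_\varepsilon=\mathcal K_0-\varepsilon\mathcal K_0\mathcal K_\varepsilon$.

For a periodic solution, the second equation of (2) gives $\langle sy\rangle=0$ and $z=\bar z-\varepsilon GK_0(sy)$. Substitution into the first equation yields

$$
y-\bar y=\varepsilon\mathcal K_\varepsilon\big(E\ell+s^\top\bar z-\varepsilon\bar y\,\Omega1\big). \tag{5}
$$

Multiplying by $s$ and averaging,

$$\langle s\mathcal K_\varepsilon s^\top\rangle\bar z=\varepsilon\bar y\langle s\mathcal K_\varepsilon\Omega1\rangle-E\langle s\mathcal K_\varepsilon\ell\rangle.$$

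Set $\widetilde J=\langle s\mathcal K_0s^\top\rangle$. The operator estimates now give (4), because

$$-\langle sK_0^2s^\top\rangle=D,\qquad \langle sK_0\Omega1\rangle=b,\qquad \langle sK_\varepsilon\ell\rangle=0.$$

The second identity follows from $\Omega1=\frac12(\Sigma^\top G\Sigma)'$. The third holds because $K_\varepsilon\ell$ is 1-periodic. ∎

**Lemma 3.** *Fix the circuit and $f$. Suppose that an equitable signal satisfies $D\ge\kappa\rho^2$ on $\mathcal N^\perp$, with $\kappa>0$. As $\varepsilon\to0$, the $P$-periodic solutions with $\bar z\perp\mathcal N$ satisfy*

$$
z=\varepsilon\bar v\,(J+\varepsilon D)^{-1}b+O(\varepsilon),\qquad \bar y=\bar v+O(\varepsilon^2), \tag{6}
$$

*where the inverse is taken on $\mathcal N^\perp$. The constants depend on the signal only through $P$ and $\kappa$.*

*Proof.* The vector $b$ and the ranges of $J$ and $D$ lie in $\mathcal N^\perp$. Since $J$ is skew-symmetric, the inverse has norm at most $1/(\varepsilon\kappa\rho^2)$. As $\nu=O(\varepsilon^2)$, equation (4) gives

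$$\bar z=\varepsilon\bar y\,(J+\varepsilon D)^{-1}b+O\big(\varepsilon(1+|\bar y|+|\bar z|)\big).$$

Since $b=O(\rho^3)$, it follows that $\bar z=O(1+|\bar y|)$. By (5), $y-\bar y=O(\varepsilon(1+|\bar y|))$. The mean of the first equation of (2) is $\bar y=\bar v-\varepsilon\langle\Omega(y-\bar y)\rangle$, which proves the second estimate. The first follows because $z-\bar z=O(\varepsilon)$. ∎

**Theorem 1.** *Fix the circuit, $f$ and an observable equitable signal. Let $\Pi$ be the orthogonal projection onto $\ker J$. As $T\to0$, the steady state $z$ converges uniformly to*

$$z^\infty=\bar v\,(\Pi D\Pi)^{-1}\Pi b,$$

*with the inverse taken on $\ker J$. In particular, for $\bar v\ne0$ the converter balances in this limit if and only if $b\in\operatorname{range}J$.*

*Proof.* The vector $\xi_\varepsilon=\varepsilon(J+\varepsilon D)^{-1}b$ is bounded. It satisfies $J\xi_\varepsilon\to0$ and $\Pi D\xi_\varepsilon=\Pi b$. Its only possible limit point is therefore $(\Pi D\Pi)^{-1}\Pi b$, and (6) applies. ∎

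**Remark 1.** On $\ker J$, the restoring term $\varepsilon D$ and the ripple term $\varepsilon\bar yb$ have the same order. This is why the ripple cannot be neglected, however small it is.

## 4. BALANCING ANALYSIS OF PHASE-SHIFTED PWM

Write $pd=k+\theta$, with $k$ an integer and $0\le\theta<1$. For a mode $m\in\{1,\dots,p-1\}$, put

$$\alpha=\frac{\pi m}{p},\quad \hat\xi_m=\sum_j\xi_je^{2i\alpha j},\quad A=\theta\sin(k+1)\alpha,\quad B=(1-\theta)\sin k\alpha.$$

For equal capacitors, $\hat\gamma_m=-\gamma$ for every $m$, because $\gamma_0=0$. Let $g=\hat s_m$, $U=\Sigma_1-\Sigma_0$ and $\beta_m=\int_0^pgU^2\,d\tau$.

**Lemma 4.** *Under PS-PWM, $J$ and $D$ multiply $\hat\xi_m$ by $i\sigma_m/p$ and $\lambda_m/p$, respectively, where*

$$
\sigma_m=\frac{(A^2+B^2)\cos\alpha+2AB}{2\sin^3\alpha}, \tag{7}
$$

$$
\lambda_m=\frac{\theta(A\cos\alpha+B)^2+(1-\theta)(A+B\cos\alpha)^2}{4\sin^4\alpha}+\frac{\theta A^2+(1-\theta)B^2}{12\sin^2\alpha}. \tag{8}
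$$

*Moreover, $\hat b_m=\hat\gamma_m\beta_m/(2p)$, and $\beta_{p/2}=0$ when $p$ is even.*

*Proof.* Both $g$ and $\Phi=\hat\Sigma_m$ are multiplied by $e^{2i\alpha}$ when $\tau$ increases by one. Different modes are therefore orthogonal over a period. Parseval's identity gives the diagonal form, with $i\sigma_m=\int_0^1\Phi^*d\Phi$ and $\lambda_m=\int_0^1|\Phi|^2d\tau$.

The cells that are on are $-k,\dots,0$ during $[0,\theta)$ and $-k+1,\dots,0$ during $[\theta,1)$. On these two intervals, respectively,

$$
g=e^{-ik\alpha}\frac{\sin(k+1)\alpha}{\sin\alpha},\qquad g=e^{-i(k-1)\alpha}\frac{\sin k\alpha}{\sin\alpha}. \tag{9}
$$

Thus $e^{ik\alpha}\Phi\sin\alpha$ runs along two segments with increments $A$ and $Be^{i\alpha}$. Its final point is $e^{2i\alpha}$ times its initial point, so the midpoints of the segments are

$$\frac{A\cos\alpha+B}{2i\sin\alpha}\qquad\text{and}\qquad e^{i\alpha}\frac{A+B\cos\alpha}{2i\sin\alpha}.$$

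Integration along the segments gives (7) and (8).

The formula for $\hat b_m$ follows from $\Sigma_{j+1}-\Sigma_j=U(\cdot-j)$. The reflection $\tau\mapsto pd+1-\tau$ exchanges $S_j$ and $S_{1-j}$ almost everywhere. It preserves $U$, and for $m=p/2$ it changes the sign of $g$. Hence $\beta_{p/2}=0$. ∎

By (8), $\lambda_m=0$ exactly when $\theta=0$ and $p\mid mk$. This recovers the known unobservable duty ratios. Furthermore, $\lambda_m$ is continuous in $d$. It is at least $\theta^2(1-\theta)/4$ for $k=0$, and at least $\theta(1-\theta)^2/4$ for $k=p-1$. Consequently,

$$
\lambda_m\ge\rho^2/C\quad\text{for all }d\in(0,1),\qquad\text{if }\gcd(m,p)=1. \tag{10}
$$

For the modes with $\lambda_m>0$, equation (6) reads

$$
\hat z_m=\frac{\varepsilon\,\bar v\,\hat\gamma_m\beta_m}{2(i\sigma_m+\varepsilon\lambda_m)}+O(\varepsilon). \tag{11}
$$

Since $\hat z_{p-m}=\hat z_m^*$, it suffices to consider $m\le p/2$.

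**Definition 3.** A duty ratio is *resonant for the mode* $m<p/2$ if $\sin k\alpha\,\sin(k+1)\alpha<0$ and, for one of the two signs,

$$
\frac{\theta}{1-\theta}=-\frac{\sin k\alpha}{\sin(k+1)\alpha}\cdot\frac{1\pm\sin\alpha}{\cos\alpha}. \tag{12}
$$

By (7), these are exactly the zeros of $\sigma_m$ at which $\lambda_m>0$, and they are simple. They are observable, since $0<\theta<1$. There is one pair for each non-integer number $ap/m$ with $1\le a<m$. Hence the mode $m$ has $2(m-\gcd(m,p))$ resonant duty ratios.

**Theorem 2.** *Let $d$ be observable under PS-PWM and let $m\le p/2$. Then $\hat z^\infty_m=0$ unless $d$ is resonant for $m$. In that case, with $w=\theta^2(3-2\theta)$,*

$$
\hat z_m^\infty=-\bar v\,\hat\gamma_m\,\chi_m\,e^{i\alpha}\sin\alpha,\qquad
\chi_m=\frac{w\sin2(k+1)\alpha+(1-w)\sin2k\alpha}{w\sin^2(k+1)\alpha+(1-w)\sin^2k\alpha}. \tag{13}
$$

*The number $\chi_m$ is nonzero for at least one member of each pair (12), and for both members if $p$ is odd.*

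*Proof.* The first assertion follows from (11) and $\beta_{p/2}=0$. At a resonance, (11) tends to $\bar v\hat\gamma_m\beta_m/(2\lambda_m)$.

The equation $\sigma_m=0$ implies $(A\cos\alpha+B)^2=B^2\sin^2\alpha$ and $(A+B\cos\alpha)^2=A^2\sin^2\alpha$. By (8), $12\lambda_m\sin^2\alpha$ is then the denominator of $\chi_m$.

At a resonance, $1\le k\le p-2$. Hence $U=\text{const}-\Lambda$, where $\Lambda$ rises linearly from 0 to 1 on $[0,1]$, falls linearly to 0 on $[pd,pd+1]$, and is otherwise constant. Since $\sigma_m=0$, the function $g$ is orthogonal to every component of $\Sigma$, and thus to $\Lambda$. Therefore

$$\beta_m=-\int_0^pg\,\Lambda(1-\Lambda)\,d\tau=-\int_0^1\tau(1-\tau)\big[g(\tau)+g(pd+1-\tau)\big]d\tau.$$

By (9), the bracket equals $e^{i\alpha}\sin(2(k+1)\alpha)/\sin\alpha$ on $(0,\theta)$ and $e^{i\alpha}\sin(2k\alpha)/\sin\alpha$ on $(\theta,1)$. The corresponding weights are $w/6$ and $(1-w)/6$. This proves (13).

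A multiple of $\pi$ lies strictly between $k\alpha$ and $(k+1)\alpha$, and $\alpha<\pi/2$. Hence $\sin2(k+1)\alpha>0>\sin2k\alpha$. The numerator of $\chi_m$ is therefore strictly increasing in $\theta$ and has at most one zero in $(0,1)$.

If $p$ is odd, the cyclotomic field $\mathbb F=\mathbb Q(e^{i\pi/p})$ does not contain $i$. The nontrivial automorphism of $\mathbb F(i)$ over $\mathbb F$ fixes every $\cos n\alpha$ and negates every $\sin n\alpha$. It exchanges the two solutions of (12), and maps one numerator to the negative of the other. If one numerator vanished, both would, which has been excluded. ∎

**Remark 2.** For equal capacitors and $f=0$, it follows that $z^\infty=0$ at every observable duty ratio exactly when every $m<p/2$ divides $p$. This means $p\in\{2,3,4,6\}$. For four and six cells, the convergence nevertheless fails to be uniform in $d$, as the next theorem shows.

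**Theorem 3.** *Let $d_0=k/p$ with $1\le k\le p-1$ and $d_0E\ne f$. Suppose that $p\mid mk$ and $\hat\gamma_m\ne0$ for some mode $m$. Then, for every sufficiently small fixed $T$, PS-PWM satisfies*

$$\liminf_{d\to d_0}\,|d-d_0|\,\Delta(d,T)>0.$$

*Proof.* For a $p$-periodic solution at $d_0$, define $Y=\sum_{n=0}^{p-1}e^{2i\alpha n}y(n)$.

*Step 1: if $\varepsilon$ is small, then $Y\ne0$ for every such solution.* Subtracting an element of $\mathcal N$ from $z$ does not change $y$, so assume $\bar z\perp\mathcal N$. Since $\theta=0$, no mode is resonant, and (11) gives $z=O(\varepsilon)$. Since $\ell$ is constant, (5) and (6) give $y=\bar v+O(\varepsilon^2)$. Hence $y'=O(\varepsilon^2)$.

Let $x_j=V_j-jE/p$, with $j$ read modulo $p$, and let $q=s^\top z$. During the slot $(n,n+1)$, the cells $n-k+1,\dots,n$ are on. Thus $q=x_n-x_{n-k}$ and $q'=-\varepsilon(\gamma_n+\gamma_{n-k})y$. It follows that

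$$q''=O(\varepsilon^3),\qquad y''=-\varepsilon^2\bar v(\gamma_n+\gamma_{n-k})+O(\varepsilon^3).$$

The voltage $x_j$ changes only during the slots $j$ and $j+k$. By periodicity, the average of its two endpoint values is the same number $X_j$ in both slots. Integrating (2) over one slot by the trapezoidal rule with remainder gives

$$y(n+1)-y(n)=\varepsilon\Big[\bar v-\frac{y(n)+y(n+1)}2+X_n-X_{n-k}\Big]-\frac{\varepsilon^3\bar v}{12}(\gamma_n+\gamma_{n-k})+O(\varepsilon^4).$$

Multiply by $e^{2i\alpha n}$ and sum over $n$. Since $e^{2i\alpha k}=1$, the terms in $X$ cancel, and

$$\big(1-e^{-2i\alpha}+O(\varepsilon)\big)Y=\tfrac16\varepsilon^3\bar v\,\hat\gamma_m+O(\varepsilon^4).$$

Hence $Y\ne0$ for small $\varepsilon$.

*Step 2: the limit $d\to d_0$.* Fix such an $\varepsilon$ and put $\delta=|d-d_0|$. Suppose that $\delta\,\Delta(d,T)\to0$ along a sequence, and let $Z_d=(y_d,z_d)$ be the steady states. The first equation of (2) gives $\|y_d\|_\infty\le C(1+\|z_d\|_\infty)$, so $\delta\|Z_d\|_\infty\to0$.

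The signals at $d$ and $d_0$ differ on a set of measure $O(\delta)$ in each period. By Gronwall's inequality, $Z_d$ differs by $o(1)$ on $[0,p]$ from the solution at $d_0$ with the same initial value. Writing the period map at $d_0$ as $Z\mapsto\mathcal MZ+a$, this gives $(\mathrm{Id}-\mathcal M)Z_d(0)\to a$.

By Lemma 1, the component of $Z_d(0)$ orthogonal to $\{0\}\times\mathcal N$ converges to a fixed point of that map. The remaining component does not affect the current at $d_0$. Thus $y_d$ converges uniformly to the current of a $p$-periodic solution at $d_0$.

Finally, periodicity of $z_d$ gives $\int_0^pg\,y_d\,d\tau=0$. Any $k$ consecutive powers of $e^{2i\alpha}$ sum to zero. Hence, for $d>d_0$, the function $g$ equals $e^{2i\alpha n}$ on $[n,n+p\delta)$ and vanishes elsewhere. For $d<d_0$, it equals $-e^{2i\alpha n}$ on $[n-p\delta,n)$ and vanishes elsewhere. Dividing by $p\delta$ and passing to the limit gives $Y=0$, contrary to Step 1. ∎

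**Remark 3.** In the setting of Theorem 3, apply observable duty ratios $d_n\to d_0$, each for sufficiently many periods. By Lemma 1, the resulting trajectory is unbounded. The bounded-input, bounded-state assumption made by Liu et al. (2013) for three cells thus fails for every composite $p$ with equal capacitors and an RL load. In hardware, the growth would end where the ideal model ceases to apply, for instance through diode conduction.

Consider now the sizing condition

$$
\frac1{c_j}=a_1\Big(1-\cos\frac{2\pi j}p\Big)+a_2\sin\frac{2\pi j}p\quad(1\le j<p)\quad\text{for some }a_1,a_2. \tag{14}
$$

Since $\gamma_0=0$, it is equivalent to $\hat\gamma_m=0$ for $2\le m\le p-2$. It always holds for $p\le3$, and it fails for equal capacitors when $p\ge4$.

**Theorem 4.** *Fix the circuit, let $f=0$, and let $\Delta_{\max}(T)$ be the supremum of $\Delta(d,T)$ over the observable duty ratios of PS-PWM.*

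1. *If $\hat\gamma_m\ne0$ for some mode with $\gcd(m,p)>1$, then $\Delta_{\max}(T)=\infty$ for every sufficiently small $T$.*
2. *If (14) fails, then $\liminf_{T\to0}\Delta_{\max}(T)>0$.*
3. *If $p$ is prime, then $\Delta_{\max}(T)\to\max_d|z^\infty(d)|<\infty$. If (14) also holds, then $\Delta_{\max}(T)=O(T)$.*

*Proof.* Statement 1 is Theorem 3 with $k=p/\gcd(m,p)$. If (14) fails and statement 1 does not apply, then $\hat\gamma_m\ne0$ for some $m$ coprime to $p$ with $2\le m<p/2$. This mode has resonant duty ratios, and Theorem 2 gives statement 2.

Let $p$ be prime. By (10), the error in (11) is uniform in $d\in(0,1)$. The modulus of the fraction in (11) is at most $|\bar v\hat\gamma_m\beta_m|/(2\lambda_m)$, which is continuous in $d$ and is $O(\rho)$.

Take sequences $T_n\to0$ and $d_n\to d$. If $d\in\{0,1\}$, every fraction tends to zero. Otherwise, the fractions with $\sigma_m(d)\ne0$ tend to zero, and the others have upper limit at most $|\hat z_m^\infty(d)|$ in modulus. Hence $\limsup\Delta_{\max}\le\max_d|z^\infty(d)|$. The maximum is finite because there are finitely many resonances. Theorem 1 gives the matching lower bound.

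Under (14), only the modes $1$ and $p-1$ contribute. For $p=2$, $\beta_1=0$. For $p\ge3$, the mode $m=1$ has $AB\ge0$ and $\cos\alpha>0$, so $\sigma_1\ge\lambda_1/C$. With (10) and $\beta_1=O(\rho^3)$, this makes (11) uniformly $O(\varepsilon)$. ∎

The resonances are not an artifact of the limit $T\to0$. The next result needs only that $\varepsilon=Rh/L$ and $\nu=h^2/(Lc)$ be small, with no relation between them.

**Proposition 1.** *Let $p\ge5$ be odd and $c_j=c$. Let $d_r$ be given by (12) with $m=(p-1)/2$, $k=2$ and the minus sign. Define $\zeta\ne0$ by $\zeta_j=\frac2p\chi_m\sin\alpha\cos(2j-1)\alpha$. There is a constant $C=C(p)$ such that, for every $\nu\le1/C$, some duty ratio within $C\nu$ of $d_r$ has the following property. For all $\varepsilon\le1/C$ and all constant $f$, the steady state satisfies*

$$\Big|\bar z-\frac{L\bar I}{Rc}\,\zeta\Big|\le C\,\frac{L}{Rc}\Big((\varepsilon+\nu)|\bar I|+\frac{Eh}L\Big).$$

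*Proof.* For $k=2$, the resonant modes are those with $\pi/3<\alpha<\pi/2$, and the right side of (12) is $2(1\pm\sin\alpha)/(4\sin^2\alpha-3)$. Its least value is attained only with the minus sign and the largest $\alpha$. Hence $\ker J(d_r)$ has dimension two, and the Pfaffian $\operatorname{Pf}J=\pm\prod_{m<p/2}(\sigma_m/p)$ has a simple zero at $d_r$.

The Pfaffian of $\widetilde J$ is continuous in $d$ and differs from $\operatorname{Pf}J$ by $O(\nu)$. It therefore vanishes at some $d=d_r+O(\nu)$ that depends only on $\nu$. There, $\widetilde J$, $D$ and $b/\gamma$ are within $O(\nu)$ of the values of $J$, $D$ and $b/\gamma$ at $d_r$. The kernel of $\widetilde J$ has positive even dimension, and its unit vectors are within $O(\nu)$ of $\ker J(d_r)$. So it has dimension two, and its projection is $\widetilde\Pi=\Pi+O(\nu)$, where $\Pi$ projects onto $\ker J(d_r)$.

Put $\Gamma=\gamma(|\bar y|+\varepsilon E)$. Multiplying (4) by $\bar z^\top$ gives $\bar z=O(\Gamma)$. Then $\widetilde J\bar z=O(\varepsilon\Gamma)$, so $\bar z-\Pi\bar z=O((\varepsilon+\nu)\Gamma)$. Applying $\widetilde\Pi$ to (4) gives

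$$\Pi D(d_r)\Pi\,\bar z=\bar y\,\Pi b(d_r)+O\big((\varepsilon+\nu)\Gamma+|r|\big).$$

By Theorem 2, $(\Pi D\Pi)^{-1}\Pi b=\gamma\zeta$ at $d_r$. Since $\gamma\bar y=L\bar I/(Rc)$ and $\gamma\varepsilon E=Eh/(Rc)$, the estimate follows. ∎

Thus, when $Eh/L$ is small compared with $|\bar I|$, the imbalance per ampere of load current is of order $L/(Rc)$. Reducing the losses makes it larger.

## 5. SENSORLESS MODULATOR DESIGN

Theorem 1 suggests looking for a signal with $D>0$ and $b=0$. Since $b$ is cubic in the signal, the carriers will be permuted so that all triples of cells are treated alike.

**Definition 4.** A list $\pi_0,\dots,\pi_{N-1}$ of permutations of the cell indices is *3-wise uniform* if it sends each ordered triple of distinct indices to every such triple equally often. For $p=2$, pairs replace triples. The list is *admissible* if, in addition, $\pi_{N-1-n}=\pi_n$ for all $n$. A *frame of shuffled PWM* with duty ratio $d$ has length $P=Np$ and is defined, for an admissible list, by

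$$S_j(np+\tau)=S^{\rm PS}_{\pi_n(j)}(\tau),\qquad 0\le\tau<p,\quad 0\le n<N,$$

where $S^{\rm PS}$ is PS-PWM with duty ratio $d$.

The level $\ell$ is that of PS-PWM, and each cell is on for a time $dT$ in every carrier period.

**Lemma 5.** *For each $p$ there are admissible lists of a common length $N$, one for each $k=\lfloor pd\rfloor$, with which shuffled PWM makes no more commutations than PS-PWM. An explicit choice has $N=2\,p!$, and there is also a choice with $N$ bounded by a polynomial in $p$.*

*Proof.* Order the carriers as $-k,\dots,p-k-1$. Call $\pi$ and $\eta\circ\pi$ adjacent if $\eta$ exchanges two neighbors in this order.

Only the boundaries between carrier periods need attention. For $\theta>0$, the carriers that are on just before and just after a boundary form the initial segments $O^-=\{-k,\dots,-1\}$ and $O^+=\{-k,\dots,0\}$. Each $\eta$ preserves at least one of them, so $\eta(O^+)\supset O^-$. Hence exactly one cell commutes, as in PS-PWM. For $\theta=0$, one element is also removed from $O^+$. At most two cells then commute, against two in PS-PWM.

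It therefore suffices to find a 3-wise uniform walk of adjacent permutations that starts at the identity, and to follow it by its reversal. The resulting frames begin and end with the identity, so their junctions are those of PS-PWM. Johnson's (1963) enumeration of all permutations by adjacent transpositions is such a walk.

For a shorter walk, use the theorem of Kuperberg et al. (2017): for $1\le t\le p$ there is a $t$-wise uniform set of at most $(C_0p)^{C_0t}$ permutations, with $C_0$ an absolute constant. Take such a set $\mathcal T$ for $t=\min(3,p)$, translated to contain the identity. Choose a closed walk $u_0,\dots,u_M$ from the identity through all of $\mathcal T$, with $M\le p^2|\mathcal T|$. For each $\pi\in\mathcal T$ other than the identity, insert the closed walk $(u_a\pi)_a$ at a visit to $\pi$. Without its last entry, the resulting walk lists the sets $u_a\mathcal T$, $0\le a<M$, with multiplicity. Each of these sets is 3-wise uniform. The lists for the other values of $k$ are obtained by conjugation with a cyclic shift. ∎

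**Lemma 6.** *On a frame, let $\Sigma(\tau)=\int_0^\tau s$. Then $\Sigma(P)=0$, and for every 1-periodic $\phi$,*

$$
\langle\phi\Sigma\rangle=\langle\tau\Sigma\rangle=0,\qquad J=0,\qquad \langle s\otimes\Sigma\otimes\Sigma\rangle=0,\qquad D=\lambda\,\mathrm{Id}, \tag{15}
$$

*where $\lambda\ge\rho^2/C(p)$.*

*Proof.* The function $\Sigma$ vanishes at multiples of $p$, and in each carrier period it is a permutation of the same $H$-valued function. Uniformity gives $\sum_n\Sigma(np+\tau)=0$. The symmetry of the list gives

$$\sum_nn\,\Sigma(np+\tau)=\frac{N-1}2\sum_n\Sigma(np+\tau)=0.$$

This proves the first two identities. In particular, $\Sigma$ is the zero-mean primitive used in (3).

The entries of $J$, $D$ and $\Theta=\langle s\otimes\Sigma\otimes\Sigma\rangle$ depend only on which of their indices coincide. Hence the skew-symmetric matrix $J$ is zero, and $D$ is a multiple of the identity on $H$. Likewise, on $H$ the form $\Theta$ is a multiple of $\sum_j\xi_j\xi_j'\xi_j''$, so it is symmetric. But $\Theta(\xi,\xi,\xi)$ is the mean of the derivative of $\frac13(\Sigma^\top\xi)^3$, which is zero. By polarization, $\Theta=0$.

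Finally, the zero-mean primitive has the least mean square among all primitives. Thus $(p-1)\lambda\ge\operatorname{tr}D^{\rm PS}\ge\lambda_1/p$, and (10) applies. ∎

**Theorem 5.** *Fix any $p\ge2$ and any positive $L,R,E,c_1,\dots,c_{p-1}$. Apply shuffled PWM with the lists of Lemma 5.*

1. *For constant $f$, every constant duty ratio $d\in(0,1)$ is observable, and $\sup_{0<d<1}\Delta(d,T)=O(T)$.*
2. *For $0<\underline d<1/2$ there are constants $C,T_0>0$, depending only on the circuit, $N$ and $\underline d$, with the following property. Let $T\le T_0$, and let the duty ratio vary arbitrarily in $[\underline d,1-\underline d]$ from frame to frame. Suppose that*
$$F=\sup_t\Big(|f|+\frac LR|\dot f|+\frac{L^2}{R^2}|\ddot f|\Big)<\infty.$$
*Then every solution satisfies $\displaystyle\limsup_{t\to\infty}|z(t)|\le C(E+F)\,T$.*

*Proof.* By Lemma 6, $D\ge\rho^2/C$ and $b=0$. Statement 1 follows from Lemma 3.

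For statement 2, consider a frame $[0,P]$ with initial state $(y_0,z_0)$, and put $Q=E+F+|y_0|+|z_0|$. In scaled time, $f=f_0+\varepsilon f_1\tau+O(\varepsilon^2F)$ with $|f_0|,|f_1|\le F$. One Picard iteration of (2) gives

$$z=z_0-\varepsilon y_0G\Sigma+O(\varepsilon^2Q),$$

$$y=y_0+\varepsilon\int_0^\tau(E\ell-f_0-y_0)+\varepsilon\Sigma^\top z_0+O(\varepsilon^2Q).$$

The function $\int_0^\tau(\ell-d)$ is 1-periodic. Substitution into (2) therefore yields

$$y'/\varepsilon=\phi+a\tau+s^\top z_0-\varepsilon\Sigma^\top z_0-\varepsilon y_0\,s^\top G\Sigma+O(\varepsilon^2Q),$$

where $\phi$ is 1-periodic and $a$ is constant. Integrating by parts and using (15),

$$z(P)-z_0=\varepsilon G\int_0^P\Sigma\,y'\,d\tau=-\varepsilon^3P\lambda\,Gz_0+O(\varepsilon^4Q).$$

Let $(y_n,z_n)$ now denote the state at the start of the $n$th frame, with corresponding $Q_n$. Since $\lambda$ is bounded below and $G$ is positive definite, there are $\mu,C_1>0$ such that, for small $\varepsilon$,

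$$|z_{n+1}|\le(1-2\mu\varepsilon^3)|z_n|+C_1\varepsilon^4Q_n,$$

$$|y_{n+1}|\le(1-\varepsilon P)|y_n|+\varepsilon P(E+F)+C_1\varepsilon^2Q_n.$$

As $P\ge2$, the Lyapunov function $\mathcal V_n=|z_n|+2C_1\varepsilon^3|y_n|$ satisfies, for small $\varepsilon$,

$$\mathcal V_{n+1}\le(1-\mu\varepsilon^3)\mathcal V_n+C_2\varepsilon^4(E+F).$$

Thus $\limsup|z_n|\le C_2\varepsilon(E+F)/\mu$. The inequality for $y_n$ then gives $\limsup Q_n=O(E+F)$. Within a frame, $z-z_n=O(\varepsilon Q_n)$, which completes the proof. ∎

The modulator uses neither $F$ nor the circuit parameters. Liu et al. (2013) place an unknown bound only on the first derivative of the perturbation. The next result shows that this much regularity is insufficient in open loop. Unobservable signals need not be considered, since they preserve any offset in $\mathcal N$.

**Proposition 2.** *There is a constant $C$, depending only on the circuit, with the following property. For every observable periodic signal, of any frequency, and every $F>0$, there is a Lipschitz $f$ with $|f|+\frac LR|\dot f|\le F$ almost everywhere such that every solution satisfies $\limsup_{t\to\infty}|z(t)|\ge F/C$.*

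*Proof.* Let $(\eta,\xi)$ solve the lossless system $\eta'=\varepsilon s^\top\xi$, $\xi'=-\varepsilon Gs\eta$ from $(0,\xi_0)$. This system conserves $W$, so

$$|\eta|+\tfrac LR|\dot\eta|=|\eta|+|s^\top\xi|\le C|\xi_0|.$$

Its period map is a linear isometry, so the solution is recurrent and $\limsup|\xi|\ge|\xi_0|$. Take $|\xi_0|=F/C$. If $(y,z)$ solves (2) with $f=0$, then $(y\pm\eta,z\pm\xi)$ solves it with $f=\mp\eta$. For one of the signs, $\limsup|z\pm\xi|\ge|\xi_0|$. By Lemma 1, this upper limit does not depend on the initial state. ∎

**Remark 4.** A frame lasts $NT$, and the constants of Theorem 5 depend on $p$ and $N$. The guaranteed convergence rate is only of order $T^2$. Feedback from measured or estimated voltages therefore remains relevant for fast transients, as well as for the perturbations of Proposition 2.

## 6. APPLICATION TO THE FIVE-CELL CONVERTER

The values in this section are evaluations of (12) and (13), not simulations. For $p=5$, the only resonant mode is $m=2$, with $k=2$. The resonant duty ratios are

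$$d_\pm=\frac12\pm\frac1{10}\tan\frac\pi5\approx0.573,\ 0.427.$$

With equal capacitors $c$ and $I_0=(dE-f)/R$, the limiting cell errors are

$$z_j^\infty=\pm\frac85\sin\frac\pi5\,\cos\frac{2\pi(2j-1)}5\;\frac{LI_0}{Rc}.$$

The five coefficients are approximately $\pm(0.29,\,-0.76,\,0.94,\,-0.76,\,0.29)$. Table 2 lists two cases with $E=150$ V, for which every cell should carry 30 V. The first uses the component values of Liu et al. (2013), and the second has a stiff output voltage.

**Table 2.** High-frequency limit of the middle cell voltage at $d_+$.

| $L$ | $R$ | $c$ | $I_0$ | PS-PWM | Shuffled PWM |
|---|---|---|---|---|---|
| 10 mH | 131 Ω | 40 µF | 0.66 A | 31.2 V | 30 V |
| 10 µH | 0.5 Ω | 10 µF | 10 A | 48.8 V | 30 V |

By (11), each resonance has a width of order $\varepsilon$ in $d$, so a coarse sweep of the duty ratio can miss it. By (14), both resonances are canceled by the sizing $c_1=c_4=\frac{3+\sqrt5}2c_2$, $c_3=c_2$.

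## 7. CONCLUSIONS

In the ideal multi-cell converter, observability of a periodic switching signal guarantees a unique attracting steady state. For equitable signals and a nonzero load current, balancing at high frequency requires the further condition $b\in\operatorname{range}J$. With equal capacitors and an RL load, PS-PWM balances uniformly in the duty ratio only for two or three cells. Shuffled PWM does so for any number of cells and any capacitances, with no measurement and no additional commutation.

Two questions are not settled here. One is whether a sizing of the form (14) can make PS-PWM uniformly balancing for composite $p$. The other is the length of the shortest frame for which Theorem 5 holds.
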